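# Parallel FISTA reproduces K convex Forward-Backward iterations in about √K rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under quadratic growth, FISTA with a friction parameter of order $\log(1/\varepsilon)$ is known to need about $\sqrt{K\log(1/\varepsilon)}$ iterations, where $K$ is the worst-case iteration count of the Forward-Backward algorithm (FB). We show that this law needs no geometric assumption, and holds instance by instance, if gradients and proximal operators can be evaluated in parallel. For every convex composite problem, starting point and step $s\le 1/L$, a parallel variant of FISTA computes the first $K$ iterates of FB to relative accuracy $\varepsilon$ in $\mathcal O(\sqrt{K\log(1/\varepsilon)}+\log(1/\varepsilon))$ rounds of $2K$ simultaneous evaluations. The functions may change at each step, so that stochastic gradient and Langevin iterations on smooth convex functions are covered path by path. For $K\ge4\log(1/\varepsilon)$, this number of rounds is optimal among deterministic methods in high dimension. With $P\le K$ processors the speed-up is $\sqrt P$ up to a logarithmic factor. For step-dependent functions, we prove that this is optimal among deterministic methods whose schedule of evaluations is fixed in advance. A random schedule reaches $P^{2/3}$ for $P\le K^{3/4}$, again up to a logarithmic factor.

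**Key-words:** Nesterov acceleration, Forward-Backward, parallel-in-time methods, oracle complexity.

## 1 Introduction

Consider the minimization over $\mathbb R^d$ of $F=f+h$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, lower semicontinuous and convex. The two basic methods are the Forward-Backward algorithm (FB) and its inertial version FISTA [7, 9, 22], which depends on a friction parameter $\alpha$.

Aujol, Dossal and Rondepierre [5] compared them when $F$ has quadratic growth with constant $\mu$ and $\kappa=\mu/L$ is small. FB reaches the accuracy $\varepsilon$ in $n^{FB}=\mathcal O(\kappa^{-1}\log\frac1\varepsilon)$ iterations. They proved that FISTA, with $\alpha$ of order $\log\frac1\varepsilon$ and no knowledge of $\mu$, needs $n^{FISTA}=\mathcal O(\kappa^{-1/2}\log\frac1\varepsilon)$ iterations. Eliminating $\kappa$ between the two bounds gives
$$n^{FISTA}\approx\sqrt{n^{FB}\,\log\tfrac1\varepsilon}.\tag{1}$$

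The geometry of $F$ appears neither in (1) nor in the tuning of $\alpha$. However, (1) only relates two worst-case bounds over one class of functions. On a given problem FB benefits from whatever geometry it meets along its path [13], and it may be much faster than such a bound. One would like to know whether everything FB achieves in $K$ iterations, on any convex problem, can be achieved in $\sqrt{K\log(1/\varepsilon)}$ iterations.

Our main result is that this is true when an iteration is a *round* of evaluations performed simultaneously. We apply an inertial scheme to the whole trajectory of FB at once, again with $\alpha$ of order $\log\frac1\varepsilon$. The scheme has three features.

- It requires no growth condition, and not even a minimizer.
- It returns the iterates of FB themselves. Their convergence rate, the solution they select and their regularization by early stopping are thus inherited, up to the accuracy $\varepsilon$.
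- It applies to any composition of proximal operators, or of gradient steps of size at most $1/L$ on convex functions.

The gain is in the number of sequential rounds, and the total number of evaluations increases. We prove that this increase is unavoidable for deterministic methods with a prescribed schedule and step-dependent functions, and that randomization reduces it.

Section 2 gives the framework, the earlier results and the statements. Section 3 explains the Lyapunov argument on a continuous model. Section 4 contains the discrete analysis and Section 5 the lower bounds. The randomized scheme is studied in Appendix A.

## 2 Number of rounds to reach an ε-approximation

### 2.1 Framework and notations

Throughout the paper $0<\varepsilon\le e^{-2}$ and $\ell=\log(1/\varepsilon)$.

Let $\lambda\in(0,1]$. A *chain* of length $K$ consists of a point $u_0\in\mathbb R^d$ and of convex functions $\varphi_0,\dots,\varphi_{K-1}$ on $\mathbb R^d$ with $\lambda$-Lipschitz gradients. Its trajectory is
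$$u_{k+1}=u_k-\nabla\varphi_k(u_k),\qquad 0\le k<K.\tag{2}$$
Unless $\lambda$ is mentioned, we take $\lambda=1$. For a step $s\in(0,1/L]$, the following algorithms are chains.

- Gradient descent corresponds to $\varphi_k=sf$ and $\lambda=sL$.
- FB is the iteration $v_{k+1}=\mathrm{prox}_{sh}(v_k-s\nabla f(v_k))$. The Moreau envelope $M(x)=\min_y\{sh(y)+\frac12\|y-x\|^2\}$ is convex, and its gradient $\mathrm{Id}-\mathrm{prox}_{sh}$ is $1$-Lipschitz. So $v_k=u_{2k}$ for the chain $\varphi_{2k}=sf$, $\varphi_{2k+1}=M$.
- Stochastic and incremental gradient methods on convex functions $f_i$ with $L$-Lipschitz gradients correspond to $\varphi_k=sf_{i_k}$, the indices being drawn beforehand.
- The Langevin algorithm with Gaussian increments $\zeta_k$ corresponds to $\varphi_k=sf-\sqrt{2s}\langle\zeta_k,\cdot\rangle$ and $\lambda=sL$.

An *evaluation* returns $\varphi_k(y)$ and $\nabla\varphi_k(y)$ for one index $k$ and one point $y$. A *round* with $P$ processors is a set of at most $P$ evaluations, whose indices and points do not depend on the answers of that round. A method has a *prescribed schedule* if the indices used in each round are fixed in advance. Its points may still depend on earlier answers in any way.

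**Definition 1 (ε-approximation).** *Let $D_k=\max_{j\le k}\|u_j-u_0\|$. A point $x$ is an $\varepsilon$-approximation of $u_k$ if $\|x-u_k\|\le\varepsilon D_k$.*

We use the following classical fact [19, Theorem 2.1.5]. If $\psi$ is convex with a $\lambda$-Lipschitz gradient, then for all $y,w$,
$$\frac1{2\lambda}\|\nabla\psi(w)-\nabla\psi(y)\|^2\le\psi(w)-\psi(y)-\langle\nabla\psi(y),w-y\rangle\le\frac\lambda2\|w-y\|^2.\tag{3}$$
In particular each map $\mathrm{Id}-\nabla\varphi_k$ is nonexpansive.

### 2.2 State-of-the-art algorithms in terms of rounds

#### 2.2.1 Inertial methods

The result of [5] was recalled above. More recent adaptive methods reach optimal rates under unknown growth and smoothness [14, 16]. All these guarantees are relative to a class of functions, and not to the behavior of FB on the given instance. Nesterov's dynamics has also been related to a time-rescaled gradient flow, through slow manifolds [11] and through averaging [4]. These relations do not provide the iterates of FB to high accuracy.

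#### 2.2.2 Quadratic functions

If all the $\varphi_k$ equal one quadratic function, computing $u_K$ is a problem of polynomial approximation. The monomial $t^K$ is uniformly $\varepsilon$-close on $[-1,1]$ to a polynomial of degree $\mathcal O(\sqrt{K\ell})$, see [21]. So (1) holds instance by instance in this case. The argument needs a fixed linear operator.

#### 2.2.3 Parallel-in-time methods

We refer to [12] for a survey. The Picard iteration $z^{n+1}_k=u_0-\sum_{j<k}\nabla\varphi_j(z^n_j)$, started from $z^0_k=u_0$, has an error at most $D_K(\lambda K)^n/n!$. It therefore needs $\mathcal O(\lambda K+\ell)$ rounds. This is useful for very small steps, as in parallel sampling [3], but gives no speed-up for $s=1/L$. Chebyshev and convolution accelerations are known for linear systems with constant coefficients [17, 20]. The guarantees of parareal methods depend on the quality of a coarse solver. We know of no earlier dimension-free bound that is sublinear in $\lambda K$ and polylogarithmic in $1/\varepsilon$ for general chains.

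### 2.3 Parallel FISTA is an automatic square-root acceleration

Upper indices count rounds, and lower indices give the position in the chain.

---

**Algorithm 1** Parallel FISTA

- *Initialization:* $\alpha\ge2$ and a guess $x_k^0=z_k^0$ for $0\le k\le K$, with $z^0_0=u_0$. The default is $z_k^0=u_0$ for all $k$.
- *Iterations* ($n\ge0$): set $\theta_n=\frac{\alpha}{n+\alpha}$, $\gamma_n=\lambda\theta_n$, $z_0^{n+1}=u_0$, and
$$\begin{cases}
y_k^n=(1-\theta_n)x_k^n+\theta_nz_k^n, & 0\le k<K,\\
p_k^n=(1-\gamma_n)z_k^{n+1}+\gamma_nz_k^n, & 0\le k\le K,\\
z_{k+1}^{n+1}=p_k^n-\nabla\varphi_k(y_k^n), & 0\le k<K,\\
x_k^{n+1}=(1-\theta_n)x_k^n+\theta_np_k^n, & 0\le k\le K.
\end{cases}\tag{4}$$

---

All the points $y_k^n$ are known when iteration $n$ starts, so an iteration is one round with $K$ processors. The two middle lines of (4) read
$$\gamma_n(z_k^{n+1}-z_k^n)+(z_{k+1}^{n+1}-z_k^{n+1})+\nabla\varphi_k(y_k^n)=0.\tag{5}$$
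This is a linear recursion in $k$ with scalar coefficients. A prefix sum solves it with $\mathcal O(K)$ vector operations in $\mathcal O(\log K)$ parallel steps.

If one deletes the middle term of (5) and replaces $p_k^n$ by $z_k^{n+1}$ in the last line of (4), one recovers the three-sequence form of Nesterov's scheme [6], with inertial coefficient $\frac{n-1}{n+\alpha}$.

Let $\Delta_k=\max_{j\le k}\|z_j^0-u_j\|$. For the default guess, $\Delta_k=D_k$.

**Theorem 1.** *Run Algorithm 1 on any chain with $\alpha=4\log(1/\varepsilon)$. For every $k\in\{1,\dots,K\}$,*
$$n\ge8\sqrt{\lambda k\log\tfrac1\varepsilon}+10\log\tfrac1\varepsilon\quad\Longrightarrow\quad\|x_k^n-u_k\|\le\varepsilon\Delta_k .$$

**Proof.** We use the non asymptotic bound (8) of Theorem 6, where $m\le\sqrt{8\lambda k\ell}+1$. Since $e\sqrt8<8$ and $4(e-1)\ell+e\le10\ell$, the assumption gives $n+\alpha\ge e(m+\alpha)$. The right-hand side of (8) is then at most $e^{-\alpha/4}\Delta_k=\varepsilon\Delta_k$. ■

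For FB, we also give the result in terms of the stopping criterion of [5], the composite gradient mapping $g(x)=L\big(x-\mathrm{prox}_{h/L}(x-\frac1L\nabla f(x))\big)$.

**Corollary 1.** *Let $F=f+h$ be as in Section 1, and let $v_0,\dots,v_K$ be the iterates of FB with step $s\le1/L$. Run Algorithm 1 on the associated chain of length $2K$, with $\alpha=4\ell$, $z^0_{2j}=v_0$ and $z^0_{2j+1}=v_0-s\nabla f(v_0)$. For all $k\le K$ and $n\ge12\sqrt{k\ell}+10\ell$,*
$$\|x_{2k}^n-v_k\|\le\varepsilon\max_{j\le k}\|v_j-v_0\|.$$
*If moreover $s=1/L$ and $F$ has a minimizer within distance $R$ of $v_0$, then $\|g(x^n_{2k})\|\le\|g(v_k)\|+4LR\varepsilon$.*

**Proof.** Since $\mathrm{Id}-s\nabla f$ is nonexpansive, $\Delta_{2k}=\max_{j\le k}\|v_j-v_0\|$, and Theorem 1 gives the first claim. The FB map is nonexpansive and fixes the minimizers. Hence $\|v_j-v_0\|\le2R$ and $g$ is $2L$-Lipschitz. ■

No number of processors improves the order $\sqrt{K\ell}$, even for gradient descent on a single function.

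**Theorem 2.** *Let $K\ge4\ell$, $P\ge1$, $N\le\frac15\sqrt{K\ell}$, and let $d$ be large enough. For every deterministic method using $N$ rounds with $P$ processors, there is a convex quadratic $f$ with a $1$-Lipschitz gradient such that the method fails to return an $\varepsilon$-approximation of $u_K$ on the chain $u_0=0$, $\varphi_k=f$.*

### 2.4 A limited number of processors

Let $\ell'=\log(4K/\varepsilon)$.

**Theorem 3.**

*(i) Let $\ell'\le P\le K$. There is a deterministic method with $P$ processors and a prescribed schedule which, on every chain, returns an $\varepsilon$-approximation of $u_K$ in at most $38K\sqrt{\ell'/P}$ rounds.*

*(ii) Consider a deterministic method with a prescribed schedule, using $N$ rounds and $Q$ evaluations in total, where $1\le N\le K/8$. If it returns an $\varepsilon$-approximation of $u_K$ on every chain of quadratic functions in a dimension $d\ge K+Q+2$, then*
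$$N\,Q\ge\frac{K^2\ell}{288}.$$

With $P$ processors we have $Q\le PN$, so (ii) gives $N\ge\min\{\frac K8,\frac K{17}\sqrt{\ell/P}\}$. If $\varepsilon\le1/K$, then $\ell'\le3\ell$. In that case, for $\ell'\le P\le K$, the optimal number of rounds for deterministic methods with a prescribed schedule is
$$\Theta\Big(K\sqrt{\log(1/\varepsilon)/P}\Big).$$

A random schedule goes below this bound when $P/\ell'$ is large.

**Theorem 4.** *Let $8\ell'\le P\le K^{3/4}\ell'^{1/4}$. There is a randomized method with $P$ processors which, on every chain, uses at most $160K(\ell'/P)^{2/3}$ rounds in expectation and returns a point $x$ with $\mathbb E\|x-u_K\|^2\le\varepsilon^2D_K^2$.*

In particular, about $K^{3/4}\ell'^{1/4}$ processors suffice to reach $\mathcal O(\sqrt{K\ell'})$ rounds.

### 2.5 Comparisons

#### 2.5.1 Comparison with FB and FISTA

In the setting of the second part of Corollary 1, let $k_\varepsilon$ be the first index with $\|g(v_k)\|\le4LR\varepsilon$. This is the actual iteration count of FB on the instance. The corollary reaches twice this accuracy in $\mathcal O(\sqrt{k_\varepsilon\ell}+\ell)$ rounds.

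The value of $k_\varepsilon$ need not be known. Since $\|g(v_k)\|$ is nonincreasing, one can try $K=\lceil\ell\rceil,2\lceil\ell\rceil,4\lceil\ell\rceil,\dots$ and test the criterion after each run. This only changes the constant, and uses $\mathcal O(k_\varepsilon+\ell)$ processors.

If $\|g(v_k)\|$ decays like $e^{-\kappa k}$ with $\kappa\le1$, for whatever reason, we obtain $\mathcal O(\kappa^{-1/2}\ell)$ rounds. If it decays like $k^{-p}$, we obtain $\mathcal O(\varepsilon^{-1/(2p)}\sqrt\ell)$ rounds. When the rate of FB is explained by global quadratic growth and any minimizer will do, ordinary FISTA remains preferable, since it reaches the same order with one gradient per round.

#### 2.5.2 Comparison with the Picard iteration

For a gradient or Langevin scheme covering a time $T=sK$, we have $\lambda K=LT$. When $f$ is convex, Theorem 1 replaces the $\mathcal O(LT+\ell)$ rounds of the Picard iteration by $\mathcal O(\sqrt{LT\ell}+\ell)$ rounds, however small the step is.

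#### 2.5.3 What remains open

Theorem 3(ii) uses functions that vary with $k$, and it does not cover schedules that adapt to the answers. We do not know whether the exponent $2/3$ in Theorem 4 is optimal.

## 3 The continuous case

This section shows the mechanism in its simplest form and is not used later. Let $F$ be convex and $C^1$, and let $u$ solve $u'(\tau)=-\nabla F(u(\tau))$ on $[0,T]$. The continuous counterpart of Algorithm 1 is the following system for $x(t,\tau)$ and $z(t,\tau)$:
$$\partial_tx=\frac\alpha t(z-x),\qquad\frac\alpha t\,\partial_tz+\partial_\tau z+\nabla F(x)=0,\qquad z(t,0)=z(0,\tau)=u(0).\tag{6}$$
It implies $\partial_t^2x+\frac{\alpha+1}t\partial_tx+\nabla F(x)+\partial_\tau z=0$. This is the equation of Su, Boyd and Candès [22] with an additional transport term.

**Theorem 5.** *Let $\alpha\ge2$ and $D=\max_{\tau\le T}\|u(\tau)-u(0)\|$. Assume that $(x,z)$ is continuous on $[0,\infty)\times[0,T]$, is $C^1$ for $t>0$, and solves (6). Then for $t\ge\sqrt{2\alpha T}$,*
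$$\|x(t,T)-u(T)\|\le D\left(\frac{\sqrt{2e\alpha T}}t\right)^{\alpha/2}.$$

**Proof.** Set $\theta=\alpha/t$, $G=\nabla F(x)-\nabla F(u)$, and
$$a=F(x)-F(u)-\langle\nabla F(u),x-u\rangle,\qquad b=\tfrac12\|z-u\|^2.$$
Convexity gives $0\le a\le\langle G,x-u\rangle$, and (6) gives $\langle G,z-u\rangle=-\theta\partial_tb-\partial_\tau b$. Since $\partial_ta=\theta\langle G,z-x\rangle$, we get
$$\partial_ta+\theta a+\theta^2\partial_tb+\theta\partial_\tau b\le0.\tag{7}$$
Also, $c(t)=\frac12\|x(t,T)-u(T)\|^2$ satisfies $c'+\theta c\le\theta b(t,T)$.

Let $\sigma=\frac{\alpha}{2T}$, and define
$$A=\int_0^Te^{-\sigma\tau}a\,d\tau+e^{-\sigma T}c,\qquad B=\int_0^Te^{-\sigma\tau}b\,d\tau .$$
Multiply (7) by $e^{-\sigma\tau}$ and integrate by parts, using $b(t,0)=0$. This gives $A'+\theta A+\theta^2B'+\theta\sigma B\le0$. Hence the energy $\mathcal E=A+\theta^2B$ satisfies
$$\mathcal E'\le-\theta A-\theta\sigma B-\tfrac2t\theta^2B.$$

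As $\alpha\ge2$, the function $t^2\mathcal E$ is nonincreasing. Its limit at $0$ is $\alpha^2B(0)\le\alpha^2D^2/(2\sigma)$. So $\mathcal E(t_1)\le D^2/2$ at $t_1=\alpha/\sqrt\sigma=\sqrt{2\alpha T}$.

For $t\ge t_1$ we have $\sigma\ge\theta^2$, hence $\mathcal E'\le-\theta\mathcal E$ and $\mathcal E(t)\le\frac12D^2(t_1/t)^\alpha$. We conclude with $c\le e^{\alpha/2}\mathcal E$. ■

In the norm with weight $e^{-\sigma\tau}$, the transport term acts like a quadratic growth condition with constant $\sigma$. This holds for every $\sigma$ at once. The friction $\alpha/t$ does not need to know $\sigma$, which is the observation of [5], so a single run serves all horizons.

Exponential weights for evolution equations go back to Bielecki [8]. The acceleration of a gradient term in the presence of a monotone operator is known from Chen, Lan and Ouyang [10]. In discrete time a further difficulty appears: the forward difference in (5) is not a monotone operator. The auxiliary points $p_k^n$ are designed to compensate for this, up to $\lambda=1$.

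## 4 Discrete non asymptotic analysis of parallel FISTA

### 4.1 A non asymptotic bound

**Theorem 6.** *Run Algorithm 1 on any chain with $\alpha\ge2$. Let $1\le k\le K$ and $m=\lceil\sqrt{2\lambda k\alpha}\,\rceil$. For all $n\ge m$,*
$$\|x_k^n-u_k\|\le\Delta_k\left(\sqrt e\,\frac{m+\alpha}{n+\alpha}\right)^{\alpha/2}.\tag{8}$$

We first center the variables. Define
$$\psi_j(w)=\varphi_j(u_j+w)-\varphi_j(u_j)-\langle\nabla\varphi_j(u_j),w\rangle .$$
This function is convex and nonnegative, its gradient is $\lambda$-Lipschitz, and $\psi_j(0)=0$, $\nabla\psi_j(0)=0$.

Subtract $u_j$ from $x_j^n$, $y_j^n$, $z_j^n$ and $p_j^n$. By (2), the new variables satisfy (4) with $\psi_j$ in place of $\varphi_j$, and with $z_0^n=0$. We use these centered variables, under the same names, until the end of Section 4.2. The discrete version of (7) is the following.

**Lemma 1.** *For $n\ge0$ and $0\le j<K$,*
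$$\psi_j(x_j^{n+1})+\frac{\theta_n}2\|z_{j+1}^{n+1}\|^2\le(1-\theta_n)\psi_j(x_j^n)+\frac{\theta_n}2\Big((1-\gamma_n)\|z_j^{n+1}\|^2+\gamma_n\|z_j^n\|^2\Big).$$

**Proof.** Drop the indices $j$ and $n$, and write $x^+=x_j^{n+1}$, $z^+=z_j^{n+1}$. Let $G=\nabla\psi(y)$, and let $\hat\psi(w)=\psi(y)+\langle G,w-y\rangle$ be the tangent to $\psi$ at $y$.

Since $x^+-y=\theta(p-z)$ and $\gamma=\lambda\theta$, the upper bound in (3) gives
$$\psi(x^+)\le(1-\theta)\hat\psi(x)+\theta\Big(\hat\psi(p)+\frac\gamma2\|p-z\|^2\Big).$$
By convexity, $\hat\psi(x)\le\psi(x)$. The lower bound in (3) at $w=0$, together with $\lambda\le1$, gives $\hat\psi(0)\le-\frac12\|G\|^2$. Therefore
$$\hat\psi(p)\le\langle G,p\rangle-\tfrac12\|G\|^2=\tfrac12\|p\|^2-\tfrac12\|p-G\|^2.$$
From $p=(1-\gamma)z^++\gamma z$ we get
$$\|p\|^2=(1-\gamma)\|z^+\|^2+\gamma\|z\|^2-\gamma(1-\gamma)\|z^+-z\|^2,\qquad\|p-z\|^2=(1-\gamma)^2\|z^+-z\|^2.$$
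As $(1-\gamma)^2\le1-\gamma$, it follows that
$$\hat\psi(p)+\frac\gamma2\|p-z\|^2\le\frac12\Big((1-\gamma)\|z^+\|^2+\gamma\|z\|^2\Big)-\frac12\|p-G\|^2.\tag{9}$$
Finally, $p-G=z_{j+1}^{n+1}$. ■

### 4.2 Proof of Theorem 6

**Step 1: summation along the chain.** Fix $k$, and define

- $a_j^n=\psi_j(x_j^n)$ for $j<k$, and $a_k^n=\frac12\|x_k^n\|^2$;
- $b_j^n=\frac12\|z_j^n\|^2$ for $j\le k$, and $b_{k+1}^n=0$.

For $0\le j\le k$ we have
$$a_j^{n+1}+\theta_nb_{j+1}^{n+1}\le(1-\theta_n)a_j^n+\theta_n\big((1-\gamma_n)b_j^{n+1}+\gamma_nb_j^n\big).\tag{10}$$
For $j<k$ this is Lemma 1. For $j=k$ it follows from (4) and the convexity of $\|\cdot\|^2$.

Let $\sigma=\lambda\alpha^2/m^2$, and set
$$A_n=\sum_{j=0}^k(1+\sigma)^{-j}a_j^n,\qquad B_n=\sum_{j=0}^k(1+\sigma)^{-j}b_j^n.$$
Since $b_0^n=b_{k+1}^n=0$, we have $\sum_{j=0}^k(1+\sigma)^{-j}b_{j+1}^n=(1+\sigma)B_n$, and also
$$B_0\le\frac{\Delta_k^2}2\sum_{j\ge1}(1+\sigma)^{-j}=\frac{\Delta_k^2}{2\sigma}.$$
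For $n\ge1$ define the energy $E_n=A_n+\theta_{n-1}(\sigma+\lambda\theta_{n-1})B_n$. The weighted sum of the inequalities (10) is
$$E_{n+1}\le(1-\theta_n)A_n+\lambda\theta_n^2B_n.\tag{11}$$

**Step 2: the first $m$ rounds.** Since $\theta_0=1$, (11) gives $E_1\le\lambda B_0$. For $n\ge1$, the assumption $\alpha\ge2$ gives
$$1-\theta_n\le\Big(1-\frac1{n+\alpha}\Big)^2=\frac{\theta_n^2}{\theta_{n-1}^2}.$$
So (11) implies $E_{n+1}\le(\theta_n/\theta_{n-1})^2E_n$. Using $\theta_{m-1}\le\alpha/m$, we obtain
$$E_m\le\lambda\theta_{m-1}^2B_0\le\sigma B_0\le\tfrac12\Delta_k^2 .$$

**Step 3: the later rounds.** For $n\ge m$ we have $m^2\le n(n+\alpha)$, which is equivalent to $\lambda\theta_n^2\le(1-\theta_n)\sigma$. Consequently
$$\lambda\theta_n^2=\theta_n\big((1-\theta_n)\lambda\theta_n+\lambda\theta_n^2\big)\le(1-\theta_n)\,\theta_{n-1}(\lambda\theta_{n-1}+\sigma).$$
So (11) implies $E_{n+1}\le(1-\theta_n)E_n$, and
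$$E_n\le E_m\exp\Big(-\sum_{i=m}^{n-1}\frac\alpha{i+\alpha}\Big)\le\frac{\Delta_k^2}2\Big(\frac{m+\alpha}{n+\alpha}\Big)^\alpha.$$
Finally $\|x_k^n\|^2\le2(1+\sigma)^kE_n$, and $\sigma k\le\alpha/2$ by the choice of $m$. This proves (8). ■

### 4.3 Proof of Theorem 3(i)

Cut the chain into consecutive windows. Treat each window as a chain whose initial point is the output of the previous window. Let $\delta=\varepsilon/(4K)=e^{-\ell'}$.

**Lemma 2.** *If each window returns a $\delta$-approximation of its own endpoint, then the last output is an $\varepsilon$-approximation of $u_K$. The same holds in root mean square, if each window satisfies its bound in root mean square conditionally on its initial point.*

**Proof.** Let $\eta_i$ be the error after $i$ windows, so that $\eta_0=0$. By nonexpansiveness, the exact trajectory of the next window stays within $\eta_i$ of $(u_j)$. It therefore stays within $2\eta_i+2D_K$ of its initial point. Hence
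$$\eta_{i+1}+D_K\le(1+2\delta)(\eta_i+D_K).$$
In the random case this holds for the $L^2$ norms of the errors, by Minkowski's inequality. There are at most $K$ windows, so the final error is at most $(e^{\varepsilon/2}-1)D_K\le\varepsilon D_K$. ■

Use $\lceil K/P\rceil\le2K/P$ windows of length at most $P$, and apply Theorem 1 to each with accuracy $\delta$. A window takes $\lceil8\sqrt{P\ell'}+10\ell'\rceil\le19\sqrt{P\ell'}$ rounds, and the schedule is fixed in advance. ■

## 5 Lower bounds

Both proofs use the resisting oracle of Nemirovski and Yudin [18]: the directions defining the functions are chosen during the run, orthogonally to the points already queried.

### 5.1 Proof of Theorem 2

This is the classical lower bound for strongly convex quadratics [18, 19], applied with condition number $K/\ell$.

Let $\mu=\ell/K\le\frac14$, $\rho=\frac{1-\sqrt\mu}{1+\sqrt\mu}$ and $J=2N+1$. For orthonormal vectors $e_1,\dots,e_J$, put $w_j=\langle e_j,x\rangle$ and
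$$f(x)=\frac1{2(1+\rho)^2}\Big((w_1-1)^2+\sum_{j=2}^J(w_j-\rho w_{j-1})^2\Big).$$
The bidiagonal matrix with entries $1$ and $-\rho$ has its singular values in $[1-\rho,1+\rho]$. So, on the span of the $e_j$, the Hessian of $f$ has its spectrum in $[\mu,1]$, and the minimizer is $x^*=\sum_j\rho^{j-1}e_j$. Starting from $u_0=0$, we get $\|u_K-x^*\|\le(1-\mu)^K\|x^*\|\le\varepsilon\|x^*\|$ and $D_K\le\|x^*\|$.

If $x$ is orthogonal to $e_r,\dots,e_J$, then $f(x)$ and $\nabla f(x)$ only involve $e_1,\dots,e_r$. We may therefore choose $e_r$ after the points of round $r$ are known, orthogonally to all points queried so far. At the end we choose $e_{N+1},\dots,e_J$ orthogonal to all queries and to the output $x$. This is possible if $d\ge J+NP+1$. Then
$$\frac{\|x-x^*\|^2}{\|x^*\|^2}\ge\frac{\rho^{2N}-\rho^{2J}}{1-\rho^{2J}}\ge\frac{\rho^{2N}}2 .$$

Since $\sqrt\mu\le\frac12$, we have $\log(1/\rho)\le2.2\sqrt\mu$. Hence $\rho^N\ge e^{-0.44\ell}>2\sqrt2\,\varepsilon$, where we used $\ell\ge2$. It follows that $\|x-u_K\|>\varepsilon\|x^*\|\ge\varepsilon D_K$. ■

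### 5.2 Proof of Theorem 3(ii)

We combine two known devices with a counting argument. Many successive projections can rotate a vector with little loss of norm, as in the quantum Zeno effect [1]. Such a rotation can be hidden in functions that are not being queried, as in the finite-sum lower bound of Woodworth and Srebro [23].

Let $S=\lfloor K/(4N)\rfloor$ and $m=\lfloor S\ell/4\rfloor$. Then $S\ge2$, $S\ge K/(6N)$ and $m\ge S\ell/8$. Split the first $4NS$ indices into $2N$ consecutive blocks of $2S$ indices.

For a block $b$ and $0\le r\le N$, let $\mathrm{next}(b,r)$ be the first round $r'>r$ such that more than $S$ distinct indices of $b$ are queried during rounds $r+1,\dots,r'$. Set $\mathrm{next}(b,r)=\infty$ if there is no such round.

To a sequence of blocks $b_1<\dots<b_j$ associate $r_0=0$ and $r_i=\mathrm{next}(b_i,r_{i-1})$, with $r_i=\infty$ if $r_{i-1}=\infty$. We call $r_j$ the *completion time* of the sequence. It depends only on the schedule.

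**Lemma 3.** *Every increasing sequence of at most $m$ blocks has a finite completion time.*

**Proof.** Suppose not. After truncating the sequence, we may assume $r_{j-1}<\infty=r_j$ with $j\le m$. In each block $b_i$, select $S$ indices which are not queried in any round $r$ with $r_{i-1}<r<r_i$.

Let $e_0,\dots,e_j$ be orthonormal, and let $u_0=e_0$. To the $q$-th selected index of $b_i$, for $1\le q\le S$, assign the function
$$x\mapsto\frac12\Big\langle x,\ \cos\big(\tfrac{q\pi}{2S}\big)e_i-\sin\big(\tfrac{q\pi}{2S}\big)e_{i-1}\Big\rangle^2.$$
All the other $\varphi_k$ are zero.

The selected steps of $b_i$ are orthogonal projections. Starting from $e_{i-1}$, each of them turns the current vector by the angle $\frac\pi{2S}$ towards $e_i$ and multiplies its norm by $\cos\frac\pi{2S}$. Hence $u_K=(\cos\frac\pi{2S})^{Sj}e_j$ and $D_K\le2$. On $[0,\pi/4]$ we have $\tan t\le4t/\pi$, so $-\log\cos t\le2t^2/\pi$. This gives
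$$\|u_K\|\ge e^{-2m/S}\ge e^{-\ell/2}>2\varepsilon\ge\varepsilon D_K .$$

It remains to choose the directions. Fix $e_0$. For $1\le i<j$, choose $e_i$ once the points of round $r_i$ are known, orthogonally to all points queried so far. Choose $e_j$ last, orthogonally to all queries and to the output. The dimension is large enough for this.

These choices are consistent with the answers given during the run. Indeed, consider a query in round $r$ to a selected index of $b_i$.

- If $r\le r_{i-1}$, the point is orthogonal to $e_{i-1}$ and $e_i$, so the value and the gradient vanish.
- The case $r_{i-1}<r<r_i$ does not occur.
- If $r\ge r_i$, both directions have already been chosen.

The output is orthogonal to $u_K$, so its error exceeds $\varepsilon D_K$. This is a contradiction. ■

We now count the evaluations. For $0\le j\le m$ and $0\le b\le2N$, let $t_j(b)$ be the largest completion time of an increasing sequence of at most $j$ blocks taken among the first $b$. The empty sequence has completion time $0$. By Lemma 3, $t_j(b)\in\{0,\dots,N\}$. Moreover $t_j(b)$ is nondecreasing in $j$ and in $b$.

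For $j,b\ge1$, appending the block $b$ to an optimal sequence shows that
$$t_j(b)\ge\mathrm{next}\big(b,\,t_{j-1}(b-1)\big).$$
Call the pair $(j,b)$ *flat* if $t_j(b)=t_j(b-1)$. For a flat pair, block $b$ receives more than $S$ evaluations during the rounds in the interval $\big(t_{j-1}(b-1),\,t_j(b-1)\big]$. For a fixed $b$ these intervals are pairwise disjoint. So $Q$ is at least $S$ times the number of flat pairs.

For a fixed $j$, the sequence $t_j(0),\dots,t_j(2N)$ increases at most $N$ times. Hence at least $N$ of the $2N$ pairs $(j,b)$ are flat, and
$$Q\ge SmN\ge\frac{S^2\ell N}8\ge\frac{K^2\ell}{288\,N}.\qquad■$$

## A Proof of Theorem 4

We combine Algorithm 1 with the variance reduction and negative momentum of Katyusha [2], in its loopless form [15].

### A.1 The randomized scheme

Fix $\nu\in(0,\frac12]$, and take the constant parameters $\theta=\gamma=\nu^2$. Each position $j$ stores an additional point $w_j$ and the gradient $\nabla\varphi_j(w_j)$. Initially $x_j=z_j=w_j=u_0$.

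At each iteration, draw independent Bernoulli variables $\xi_j$ with mean $\nu$, set $z_0^+=u_0$, and update
$$\begin{cases}
y_j=(1-\theta-\nu)x_j+\nu w_j+\theta z_j,\\
p_j=(1-\theta)z_j^++\theta z_j,\\
z_{j+1}^+=p_j-\nabla\varphi_j(w_j)-\frac{\xi_j}\nu\big(\nabla\varphi_j(y_j)-\nabla\varphi_j(w_j)\big),\\
x_j^+=(1-\theta-\nu)x_j+\nu w_j+\theta p_j,\\
w_j^+=\xi_jx_j+(1-\xi_j)w_j .
\end{cases}$$
Evaluations are only needed when $\xi_j=1$. They take place at $y_j$ and $x_j$, which are both known when the iteration starts.

**Lemma 4.** *After $n$ iterations, $\mathbb E\|x_k^n-u_k\|^2\le3\theta^{-2}e^{\theta^2k-\theta n/3}D_k^2$.*

**Proof.** Center the variables as in Section 4.1. Define $a_j$ and $b_j$ as in Section 4.2, with expectations. Define $c_j$ like $a_j$, with $w_j$ in place of $x_j$.

Fix $j<k$. Use the notation of Lemma 1, and set $V=\|G-\nabla\psi(w)\|^2$. By (3), $\hat\psi(w)\le\psi(w)-V/2$. We still have $x^+-y=\theta(p-z)$, and (9) still holds. Hence
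$$\psi(x^+)+\frac\theta2\|p-G\|^2+\frac\nu2V\le(1-\theta-\nu)\psi(x)+\nu\psi(w)+\frac\theta2\big((1-\theta)\|z^+\|^2+\theta\|z\|^2\big).$$

Condition on the earlier iterations and on $\xi_0,\dots,\xi_{j-1}$. This determines $p$, $G$ and $V$. The vector $z_{j+1}^+$ then has mean $p-G$ and variance at most $V/\nu$. Since $\theta/\nu=\nu$, taking expectations gives
$$a_j^++\theta b_{j+1}^+\le(1-\theta-\nu)a_j+\nu c_j+\theta\big((1-\theta)b_j^++\theta b_j\big).$$
For $j=k$ this holds by convexity of $\|\cdot\|^2$. We also have $c_j^+=(1-\nu)c_j+\nu a_j$.

Form the weighted sums $A,B,C$ as in Section 4.2, with $\sigma=\theta^2$. Then
$$A^++\theta^2(1+\theta)B^+\le(1-\theta-\nu)A+\nu C+\theta^2B,\qquad C^+=(1-\nu)C+\nu A.$$
So the energy $E=A+(1+\frac\nu2)C+\theta^2(1+\theta)B$ satisfies
$$E^+\le\Big(1-\frac\theta2\Big)A+\Big(1+\frac\nu2-\frac\theta2\Big)C+\theta^2B\le\Big(1-\frac\theta3\Big)E .$$
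Initially $A=C\le B\le D_k^2/(2\theta^2)$, so $E\le3D_k^2/(2\theta^2)$. We conclude with $\mathbb E\|x_k\|^2\le2e^{\theta^2k}E$. ■

### A.2 Choice of the parameters

Take $\nu=(\ell'/P)^{1/3}$. The assumptions on $P$ mean that $\nu\le\frac12$ and $\ell'/\theta^2\le K$. Use windows of length at most $W=\lfloor\ell'/\theta^2\rfloor$, with $n=\lceil12\ell'/\theta\rceil$ iterations in each.

Since $3\theta^{-2}\le e^{\ell'}$ and $\theta^2W\le\ell'$, the factor in front of $D_k^2$ in Lemma 4 is at most $e^{-2\ell'}=\delta^2$. Lemma 2 then gives the stated accuracy.

An iteration needs at most $2\nu W\le2P$ evaluations on average, hence at most $3$ rounds on average. The initial gradients of a window take $\lceil W/P\rceil\le1+1/\nu\le\ell'/\theta$ rounds. So a window takes at most $40\ell'/\theta$ rounds in expectation. There are $\lceil K/W\rceil\le4K\theta^2/\ell'$ windows, and the total is at most $160K\theta=160K(\ell'/P)^{2/3}$. ■
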